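# Reward Calibration with tanh Critics: A Stretched-Exponential Feasibility Threshold and an $n^{-27}$ Residual Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reward calibration reweights $n$ samples from a base model so that $m$ statistics take prescribed means. Saravanan and Salla (2026) relate the number of samples needed for feasibility to halfspace depth, and leave sharp depth estimates for structured critics open. We give such an estimate for their benchmark $T_j(X)=\tanh(a_j^\top X)$, where $X\sim\mathcal N(0,I_d)$, the $a_j$ are independent uniform unit vectors, $d\ge2$ is fixed, and $m\to\infty$. The untilted mean needs $2m$ samples. Now tilt the base model in a uniformly random direction, with parameter norm between an inverse polynomial in $m$ and $1$. With high probability the tilted mean needs
$$\exp\Big\{\big(\tfrac1{18}+o(1)\big)(\pi L)^{2/3}\Big\},\qquad L=\big((d-1)!\,m\big)^{1/(d-1)},$$
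samples, even when the density ratio tends uniformly to one. For superpolynomial $n$ whose logarithm is a fixed fraction below this threshold, the smallest residual of ridge-regularized tilting is $n^{-27+o(1)}$. It is approached as the penalty vanishes, and in that limit the population moment error is at least $1/(2\sqrt m)$.

## 1 INTRODUCTION

Requirements on a generative model are often stated as averages of critic scores. For a base law $P_0$, critics $T:\mathcal X\to\mathbb R^m$ and a target $\mu$, the calibrated model solves
$$\min_{Q\ll P_0}\ \mathrm{KL}(Q\|P_0)\quad\text{s.t.}\quad \mathbb E_Q[T(X)]=\mu. \tag{1}$$
Reward calibration replaces $P_0$ by $n$ samples (Smith et al., 2025). The sampled problem is feasible exactly when $\mu$ is in the convex hull of the sampled scores.

Saravanan and Salla (2026) study this event through the inequality $1/2\le\alpha N\le3m+1$ of Hayakawa et al. (2023a), where $\alpha$ is the halfspace depth of $\mu$ and $N$ is the median sample size for feasibility. They also propose a ridge estimator whose residual serves as a certificate. Their benchmark uses bounded tanh critics and a tilt of fixed norm, chosen so that the target does not become extreme as $m$ grows. They report feasibility against $n/m$ and leave model-specific depth estimates open.

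Existing theory suggests that a mild tilt should be easy. The cost of importance sampling is governed by the KL divergence (Chatterjee and Diaconis, 2018). For uniform laws on convex bodies, $N$ is the exponential of the optimal value of (1), up to polynomial factors in the dimension (Pafis, 2026). For polynomial features, hypercontractivity gives upper bounds on $N$ (Hayakawa et al., 2023b). We show that the tanh benchmark behaves very differently.

**Contributions.** For this benchmark, with $d$ fixed, $m\to\infty$ and a uniformly random tilt direction: (i) we determine $\log N$ and $\log(1/\alpha)$, including the leading constant and the dependence on the tilt norm $s\le1$, up to an additive $O(\log m)$; (ii) we deduce that no bound on $N$ can be polynomial in $m$, the bound on the statistics and the density ratio; (iii) we find the exact exponent of the smallest ridge residual for superpolynomial $n$ below the threshold and $s\ge m^{-O(1)}$; and (iv) in that regime we show that the residual fails to certify the population error as the penalty vanishes.

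## 2 SETUP: TANH CRITICS ON A GAUSSIAN BASE MODEL

Fix $d\ge2$ and let $P_0=\mathcal N(0,I_d)$. Draw $a_1,\dots,a_m$ independently and uniformly from $\mathbb S^{d-1}$, and set
$$T_j(x):=\tanh(a_j^\top x),\qquad f_u(x):=u^\top T(x)\quad(u\in\mathbb R^m). \tag{2}$$
Write $A(\eta):=\log\mathbb E_{P_0}e^{f_\eta}$ and $dQ_\eta/dP_0:=e^{f_\eta-A(\eta)}$.

Let $s=s_m\in(0,1]$. Independently of the $a_j$, draw $\eta^\star$ uniformly from the sphere of radius $s$ in $\mathbb R^m$, and put
$$\mu:=\nabla A(\eta^\star)=\mathbb E_{Q_{\eta^\star}}[T(X)]. \tag{3}$$
Then $Q_{\eta^\star}$ solves (1), and
$$\big|\log (dQ_{\eta^\star}/dP_0)\big|\le2s\sqrt m\quad\text{everywhere}. \tag{4}$$
Saravanan and Salla (2026) use $d=10$, $s=1$ and a Monte Carlo approximation of (3). We use the exact mean.

For $X_1,\dots,X_n$ i.i.d. from $P_0$, let $K_n:=\operatorname{conv}\{T(X_1),\dots,T(X_n)\}$. Conditionally on the critics and the target, define
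$$p_n(\mu):=\mathbb P(\mu\in K_n),\qquad N(\mu):=\min\{n:p_n(\mu)\ge\tfrac12\},\qquad \alpha(\mu):=\inf_{u\ne0}P_0(f_u\ge u^\top\mu).$$
If $\mu\in K_n$, every closed halfspace containing $\mu$ contains a sampled score. Hence
$$p_n(\mu)\le n\,\alpha(\mu),\qquad N(\mu)\ge\frac1{2\alpha(\mu)}. \tag{5}$$

The natural size parameter is
$$L=L(m):=\big((d-1)!\,m\big)^{1/(d-1)}. \tag{6}$$
The odd polynomials of degree at most $L$ on $\mathbb S^{d-1}$ form a space of dimension about $m$. Throughout, "with high probability" means with probability tending to one as $m\to\infty$.

## 3 FEASIBILITY THEORY: THE EXACT EXPONENT

Without a tilt, the target is $0$ and the theorem of Wendel (1962) applies.

**Proposition 1** (Untilted target). *Almost surely, $\alpha(0)=1/2$ and $N(0)=2m$.*

A tilt changes the order of growth. Define
$$R_*:=\frac{\pi L}{3(\pi L)^{2/3}+2\log(1/s)}. \tag{7}$$

**Theorem 1** (Depth and feasibility threshold). *For every $d\ge2$ and $\varepsilon>0$ there is $C=C(d,\varepsilon)$ such that, for any sequence $s_m\in(0,1]$, the following hold with high probability over the critics and the target:*
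$$\alpha(\mu)\le m^Ce^{-(1-\varepsilon)R_*^2/2},\qquad\quad p_n(\mu)\ge1-\frac1m\ \ \text{for all }n\ge m^Ce^{(1+\varepsilon)R_*^2/2}. \tag{8}$$

Combining (8) with (5) gives two consequences.

**Corollary 1** (Stretched-exponential sample complexity). *Fix $d\ge2$.*

*(i) If $\log(1/s)=o(L^{2/3})$, then, in probability,*
$$\frac{\log N(\mu)}{(\pi L)^{2/3}}\to\frac1{18},\qquad \frac{\log(1/\alpha(\mu))}{(\pi L)^{2/3}}\to\frac1{18}. \tag{9}$$

*(ii) $N(\mu)\le m^{O(1)}$ holds with high probability if and only if $\log(1/s)=\Omega(L/\sqrt{\log m})$.*

For example, take $d=2$ and $s=1/m$. By (4), the calibrated model differs from the base model by a factor $1+O(m^{-1/2})$ at every point. Yet $N(\mu)=\exp\{(1+o(1))(\pi m)^{2/3}/18\}$. This lower bound applies to every method that matches $\mu$ exactly by a probability weighting of the base samples.

**Outline of the argument.** We expand the critics in spherical harmonics, as Bach (2017) does for other activations. The poles of tanh at $\pm i\pi/2$ give the degree-$l$ component size about $e^{-\pi l/(2r)}$ at radius $r$. A random tilt moves its mean by about $s$ times its variance, and that variance is about
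$$\max_{r>0}e^{-\pi l/r-r^2/2}=e^{-\frac32(\pi l)^{2/3}}.$$
Samples of norm at most $R$ can reproduce this shift only if $e^{-\pi l/(2R)}$ is at least as large. At $l=L$, this condition is $R\ge R_*$. The localization of each degree at its own radius parallels the theory of weighted polynomials (Mhaskar and Saff, 1985).

To obtain the leading constant, we must show that $m$ random critics resolve degrees up to $(1+o(1))L$. Appendix B proves this interpolation estimate, and Appendix C proves the results of this section.

## 4 THE RESIDUAL FLOOR OF REGULARIZED TILTING

The ridge estimator of Saravanan and Salla (2026) is
$$\hat\eta_\lambda:=\arg\max_{\eta\in\mathbb R^m}\Big\{\eta^\top\mu-\log\Big(\frac1n\sum_{i=1}^ne^{f_\eta(X_i)}\Big)-\frac\lambda2\|\eta\|^2\Big\},\qquad\lambda>0. \tag{10}$$
Let $\hat t_\lambda\in K_n$ be the mean of the sampled scores under weights proportional to $e^{f_{\hat\eta_\lambda}(X_i)}$. Their Theorem 2 gives the residual identity $\mu-\hat t_\lambda=\lambda\hat\eta_\lambda$. We determine how small this residual can be, and what happens to the population model when it is made that small.

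**Theorem 2** (Residual floor and population error). *Fix $d\ge2$, $\beta>0$ and $\gamma\in(0,1)$. Suppose that $m^{-\beta}\le s\le1$ and that $n=n_m$ satisfies*
$$\frac{\log n}{\log m}\to\infty,\qquad \log n\le(1-\gamma)\frac{(\pi L)^{2/3}}{18}. \tag{11}$$
*Then, in probability over the critics, the target and the sample,*
$$\inf_{\lambda>0}\lambda\|\hat\eta_\lambda\|=\lim_{\lambda\downarrow0}\lambda\|\hat\eta_\lambda\|=\operatorname{dist}(\mu,K_n)=n^{-27+o(1)}. \tag{12}$$
*Moreover, with high probability,*
$$\liminf_{\lambda\downarrow0}\big\|\mathbb E_{Q_{\hat\eta_\lambda}}[T(X)]-\mu\big\|\ \ge\ \frac1{2\sqrt m}. \tag{13}$$

The exponent $27$ does not depend on $d$. The sample reaches radius about $R=\sqrt{2\log n}$, so the first degree it cannot match satisfies $(\pi l)^{1/3}\approx3R$. The target has size about $e^{-27R^2/2}=n^{-27}$ in that degree. The proof is in Appendix D.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

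**Practical guidance: feasibility tests and certificates.** Under (11), the sampled problem is infeasible, but by a margin that a linear program with fixed numerical tolerance will not detect. Driving the residual toward its floor is also unsafe. The reported mismatch is then $n^{-27+o(1)}$, while the mismatch of the tilted base model is at least $n^{-o(1)}$. This supports the held-out tuning of $\lambda$ that Saravanan and Salla (2026) suggest as one option, over tuning by the residual alone.

**Limitations and open directions.** Our results are asymptotic with $d$ fixed. They do not conflict with experiments at $d=10$ and $m\le40$, where the odd polynomials of degree at most three already have dimension $220$. We treat unit-norm directions without biases. Theorem 2 does not cover polynomial $n$, and (13) makes no claim about a well-tuned positive $\lambda$. Growing $d$ and deeper critics remain open.

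**Conclusion.** Bounded, smooth critics and a nearly constant density ratio do not make exact reward calibration cheap. In the tanh benchmark, a random tilt of inverse-polynomial norm raises the sample requirement from $2m$ to a stretched exponential, whose leading constant is fixed by the poles of the activation and the Gaussian tail.

## A Additional notation and preliminaries

Fix $\varepsilon\in(0,1/20)$ and take $m$ large. Constants $c,C$ depend only on $d$ and $\varepsilon$ and may change from line to line. Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^d$, and set
$$\Gamma(l):=\tfrac32(\pi l)^{2/3}=\inf_{r>0}\Big(\frac{\pi l}r+\frac{r^2}2\Big),\qquad M_R(u):=\max_{B_R}f_u=\max_{B_R}|f_u|. \tag{14}$$
The last equality holds because $f_u$ is odd.

### A.1 Spherical harmonics

The facts in this subsection are standard (Dai and Xu, 2013, Chapter 1). Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and write $\|\cdot\|_\sigma$ for its $L^2$ norm. The space $\mathcal H_l$ of degree-$l$ harmonics has dimension $h_l\le Cl^d$ for $l\ge1$.

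Let $t$ be the first coordinate of a $\sigma$-distributed point. Let $G_l$ be the orthogonal polynomials for the law of $t$, normalized by $G_l(1)=1$. Then $|G_l|\le1$ on $[-1,1]$, $\mathbb EG_l(t)^2=1/h_l$, and $h_lG_l(\omega^\top\omega')$ is the reproducing kernel of $\mathcal H_l$. The Funk–Hecke formula gives
$$f_u(r\omega)=\sum_{l\text{ odd}}g_l(r)U_l(\omega),\qquad g_l(r):=\mathbb E[\tanh(rt)G_l(t)],\qquad U_l(\omega):=h_l\sum_ju_jG_l(a_j^\top\omega). \tag{15}$$
In particular $|U_l|\le h_l\|u\|_1$.

Let $\Pi_k$ be the sum of the spaces $\mathcal H_l$ over odd $l\le k$. For odd $k$, its dimension is $D_k=\binom{k+d-1}{d-1}$. Define the seminorm
$$|u|_k:=\Big(\sum_{l\le k,\ l\text{ odd}}\|U_l\|_\sigma^2\Big)^{1/2}=\sup\Big\{\sum_ju_jp(a_j):p\in\Pi_k,\ \|p\|_\sigma\le1\Big\}. \tag{16}$$
Let $k_-(m)$ be the largest odd $k$ with $D_k\le m-2$. Let $k_+(m)$ be the smallest odd $k$ with $D_k\ge m+m/\log m$. Both equal $(1+o(1))L(m)$.

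### A.2 Decay of harmonic coefficients

Set
$$b:=(1-\varepsilon)\frac\pi2,\qquad \rho(r):=\operatorname{arsinh}(b/r),\qquad \Omega_r:=\{x+iy\in\mathbb C^d:\|x\|\le r+2,\ \|y\|\le b\}.$$
Choose $r_0\ge2$ so that $\rho(r)\ge(1-2\varepsilon)\pi/(2r)$ for $r\ge r_0$. On the strip $|\operatorname{Im}z|\le b$, both $\tanh$ and its derivative are bounded by $C$.

**Lemma 1** (Coefficient bounds). *Let $l\ge1$ and $r>0$.*

*(a) If $\phi$ is holomorphic near $\Omega_r$ and $|\phi|\le M$ on $\Omega_r$, then the degree-$l$ component of $\omega\mapsto\phi(r\omega)$ is bounded pointwise by $CMh_l(1+r)e^{-l\rho(r)}$.*

*(b) $|g_l(r)|\le C(1+r)e^{-l\rho(r)}$.*

*(c) If $l$ is odd and $r\ge2$, then $|g_l(r)|\ge e^{-\pi l/(2r)}/(h_lr^2)$.*

*Proof.* (a) Fix $\omega$. Let $F(\theta)$ be the average of $\phi(r\omega\cos\theta+rv\sin\theta)$ over unit vectors $v\perp\omega$. For complex $\theta$, the argument has real part of norm $r\cosh(\operatorname{Im}\theta)$ and imaginary part of norm $r|\sinh(\operatorname{Im}\theta)|$. Thus $F$ is even, periodic, holomorphic and bounded by $M$ on $|\operatorname{Im}\theta|\le\rho(r)$. It follows that $F(\theta)=\sum_kc_k\cos k\theta$ with $|c_k|\le2Me^{-k\rho(r)}$.

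The component at $\omega$ equals $h_l\mathbb E[F(\arccos t)G_l(t)]$. Terms with $k<l$ vanish by orthogonality. Sum the remaining terms and use $(1-e^{-\rho(r)})^{-1}\le C(1+r)$.

(b) Apply (a) to $\phi(z)=\tanh z_1$. Its degree-$l$ component at $\omega=e_1$ is $h_lg_l(r)$.

(c) The partial fraction expansion of tanh gives
$$g_l(r)=\frac2r\sum_{k\ge1}I\Big(\frac{\pi(k-1/2)}r\Big),\qquad I(y):=\mathbb E\frac{tG_l(t)}{t^2+y^2}.$$
The quotient $(G_l(z)-G_l(t))/(z-t)$ has degree less than $l$ in $t$. Orthogonality therefore gives
$$G_l(z)\,\mathbb E\frac{G_l(t)}{z-t}=\mathbb E\frac{G_l(t)^2}{z-t}.$$
Taking $z=iy$ and using parity, we obtain
$$I(y)=\frac{iy}{G_l(iy)}\,\mathbb E\frac{G_l(t)^2}{t^2+y^2}.$$
The polynomial $G_l$ is odd and has only real zeros, so $iy/G_l(iy)$ is real and its sign does not depend on $y>0$. Hence $|g_l(r)|\ge(2/r)|I(y)|$ for $y=\pi/(2r)\le1$.

Bernstein's growth bound for polynomials gives $|G_l(iy)|\le(y+\sqrt{1+y^2})^l\le e^{ly}$. Thus $|I(y)|\ge ye^{-ly}/(2h_l)$, which proves (c). ☐

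Part (c) and Parseval's identity imply
$$|u|_k\le m^Ce^{\pi k/(2r)}\|f_u(r\,\cdot)\|_\sigma\qquad(2\le r\le m,\ 1\le k\le2L). \tag{17}$$

### A.3 The random tilt is bounded on a complex tube

**Lemma 2** (Bounded tilt). *There is $H=C\sqrt{\log m}$ such that, with high probability, $\eta^\star$ belongs to the convex set*
$$\mathcal E:=\Big\{\eta:\ \|\eta\|\le s,\ \sup_{\Omega_m}|f_\eta|\le sH\Big\}.$$
*Every $\eta\in\mathcal E$ satisfies $1\le e^{A(\eta)}\le2e^H$.*

*Proof.* For $z\in\Omega_m$ we have $\|T(z)\|\le C\sqrt m$. Concentration on the sphere gives $\mathbb P(|f_{\eta^\star}(z)|>s\tau)\le4e^{-c\tau^2}$. The function $f_{\eta^\star}$ is $Cs\sqrt m$-Lipschitz on $\Omega_m$, which has an $m^{-1/2}$-net of size $m^C$. A union bound proves the first claim.

By oddness, $e^{A(\eta)}=\mathbb E_{P_0}\cosh f_\eta\ge1$. Also $e^{A(\eta)}\le e^H+e^{\sqrt m}P_0(\|X\|>m)\le2e^H$. ☐

## B Interpolation at random directions

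The next lemma bounds the smallest singular value of a slightly oversampled random Vandermonde matrix on the sphere. The square-root scale in its proof also appears for square matrices on the circle (Tucci and Whiting, 2014). We need only that the exponent is below $2/3$.

We use Cartan's estimate in the following form (Levin, 1980, Chapter I, Theorem 11). Suppose $q$ is holomorphic on $|z|\le2eR$, $q(0)=1$, and $0<\xi<1$. Then, on $|z|\le R$ outside discs whose radii sum to at most $4\xi R$,
$$\log|q(z)|\ge-\Big(2+\log\frac{3e}{2\xi}\Big)\log\max_{|w|\le2eR}|q(w)|. \tag{18}$$

**Lemma 3** (Stable interpolation). *With high probability, $\|u\|_1\le e^{L^{3/5}}|u|_{k_+(m)}$ for all $u\in\mathbb R^m$.*

*Proof.* Put $k=k_+(m)$, so $D_k\le2m$. Let $V\subset\Pi_k$ consist of the polynomials vanishing at $a_1,\dots,a_{m-1}$. Then $\dim V\ge m/\log m$. For an orthonormal basis $(p_i)$ of $V$, define
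$$J(\omega):=\sum_ip_i(\omega)^2=\max\{p(\omega)^2:p\in V,\ \|p\|_\sigma=1\}.$$
The same function for all of $\Pi_k$ is constant and equal to $D_k$, so $J\le2m$. The law of $J$ is rotation invariant.

**Step 1 (a large value in a small cap).** Fix a cap $S$ of measure $\nu=m^{-1/2}\log^2m$. Its geodesic radius $\theta$ satisfies $\theta^{d-1}\asymp\nu$, so $\theta\le CL^{-1/2}\log^2m$.

Let $\Psi:=\int_SJ\,d\sigma$. Rotation invariance gives $\mathbb E\Psi=\nu\,\mathbb E\dim V\ge\sqrt m\log m$. Dropping one vanishing condition adds at most one orthonormal basis vector, so it increases $\Psi$ by an amount in $[0,1]$. Changing one $a_i$ therefore changes $\Psi$ by at most $1$. The bounded differences inequality gives
$$\mathbb P\big(\Psi\le\tfrac12\sqrt m\log m\big)\le e^{-(\log m)^2/2}.$$
Outside this event $\Psi\ge\nu$. Hence there are $\omega_0\in S$ and $p\in V$ with $\|p\|_\sigma=1$, $|p(\omega_0)|\ge1$ and $\|p\|_\infty\le\sqrt{2m}$.

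**Step 2 (propagation across the cap).** For each unit vector $v\perp\omega_0$, the function
$$q(z):=p(\omega_0\cos z+v\sin z)/p(\omega_0)$$
is a trigonometric polynomial of degree at most $k$. Thus $|q(z)|\le\sqrt{2m}\,e^{k|\operatorname{Im}z|}$. Apply (18) with $R=2\theta$ and $\xi=m^{-2}$. It gives
$$|q|\ge\tau:=\exp(-C\sqrt L\log^3m)$$
on $[0,2\theta]$, outside a set of length at most $16\theta m^{-2}$.

The cap $S$ lies within distance $2\theta$ of $\omega_0$. Integrating in polar coordinates about $\omega_0$ shows that $J\ge\tau^2$ on $S$, outside a set of measure at most $C\theta^{d-1}m^{-2}\le C\nu m^{-2}$.

**Step 3 (union bound).** By rotation invariance, $\mathbb P(J(\omega)<\tau^2)$ does not depend on $\omega$. Averaging over $S$ bounds it by $Cm^{-2}$. Since $a_m$ is independent of $J$, the same bound holds at $\omega=a_m$.

Repeat the argument for every index. With probability $1-O(1/m)$, each $j$ has a polynomial in $\Pi_k$ of norm one that vanishes at all $a_i$ with $i\ne j$ and has modulus at least $\tau$ at $a_j$. By (16), $\tau|u_j|\le|u|_k$. Finally, $m/\tau\le e^{L^{3/5}}$ for large $m$. ☐

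## C Proofs for Section 3 (Feasibility theory)

### C.1 Proof of Proposition 1 (untilted target)

Almost surely no two of the $a_j$ are parallel. Given $j$, choose $\omega\perp a_j$ that is not orthogonal to any other $a_i$. As $r\to\infty$,
$$f_u(r^2\omega+ra_j)-f_u(r^2\omega-ra_j)\to2u_j.$$
Since $f_u$ is odd, it follows that
$$\sup_{\mathbb R^d}f_u\ge\|u\|_\infty. \tag{19}$$
For $u\ne0$, the function $f_u$ is thus analytic and not identically zero, so $P_0(f_u=0)=0$. Consequently $\alpha(0)=1/2$, and any $m$ sampled scores are almost surely linearly independent.

The scores are also symmetric. Wendel's formula $p_n(0)=1-2^{1-n}\sum_{k<m}\binom{n-1}k$ therefore applies, and it first reaches $1/2$ at $n=2m$. ☐

### C.2 A separating combination of critics

**Proposition 2** (Separation). *Let $m'\le m$ be a deterministic sequence tending to infinity, and put $L'=L(m')$. With high probability there is a unit vector $u$, determined by the critics and the target, such that*
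$$u^\top\mu\ge s\,m^{-C}e^{-(1+\varepsilon)\Gamma(L')}, \tag{20}$$
$$M_R(u)\le m^Ce^{-(1-3\varepsilon)\pi L'/(2R)}\qquad\text{for all }r_0\le R\le m. \tag{21}$$

*Proof.* Write $k_\pm=k_\pm(m')$. We work on the event of Lemma 3 for the first $m'$ directions.

**Step 1 (remove the low degrees).** The condition $|u|_{k_-}=0$ imposes at most $m'-2$ linear constraints. So we can choose a two-dimensional space $W$ of vectors satisfying it and supported on the first $m'$ coordinates. This choice depends only on the critics.

For unit $u\in W$, equation (15) and Lemma 1(b) give
$$M_R(u)\le C\sqrt m\,(1+R)\sum_{l>k_-}h_le^{-l\rho(R)}\le m^Ce^{-k_-\rho(R)}.$$
Here we used that $\rho$ is decreasing and $\rho(R)\ge c/m$. This proves (21) for every unit $u\in W$.

**Step 2 (curvature along $W$).** Let $r_1=(\pi k_+)^{1/3}$. The shell $\mathcal S=\{r_1\le\|x\|\le r_1+1\}$ has $P_0$-measure at least $ce^{-(r_1+1)^2/2}$.

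For $\eta\in\mathcal E$, Lemma 2 gives $dQ_\eta/dP_0\ge e^{-2H}/2$ on $\mathcal S$. Since $f_u$ is odd and $\mathcal S$ is symmetric, subtracting a constant from $f_u$ cannot decrease $\int_{\mathcal S}f_u^2\,dP_0$. By (17) and Lemma 3, every $u\in W$ satisfies
$$\begin{aligned}\operatorname{Var}_{Q_\eta}(f_u)&\ge\tfrac12e^{-2H}\int_{\mathcal S}f_u^2\,dP_0\\&\ge m^{-C}\exp\Big(-\frac{\pi k_+}{r_1}-\frac{(r_1+1)^2}2-2(L')^{3/5}\Big)\|u\|^2\ \ge\ \kappa\|u\|^2,\end{aligned}$$
where $\kappa:=m^{-C}e^{-(1+\varepsilon)\Gamma(L')}$.

Let $\Pr_W$ be the orthogonal projection onto $W$. We have $u^\top\nabla^2A(\eta)u=\operatorname{Var}_{Q_\eta}(f_u)$, and $\mathcal E$ is convex. Integrating along a segment yields
$$\big\|{\Pr}_W\big(\nabla A(\eta)-\nabla A(\eta')\big)\big\|\ge\kappa\|\eta-\eta'\|\qquad(\eta,\eta'\in\mathcal E,\ \eta-\eta'\in W). \tag{22}$$

**Step 3 (anti-concentration).** Condition on the critics and on the component of $\eta^\star$ orthogonal to $W$. Then $\eta^\star$ is uniform on a circle parallel to $W$. The squared radius divided by $s^2$ has law $\mathrm{Beta}(1,(m-2)/2)$, so the radius is at least $s/m$ with probability $1-O(1/m)$.

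By (22), the points of this circle that lie in $\mathcal E$ and satisfy $\|\Pr_W\nabla A\|\le\kappa s/m^2$ form a set of diameter at most $2s/m^2$. When the radius is at least $s/m$, this set has conditional probability $O(1/m)$. Together with Lemma 2, this gives $\|\Pr_W\mu\|\ge\kappa s/m^2$ with high probability. Take $u=\Pr_W\mu/\|\Pr_W\mu\|$. ☐

### C.3 Bounding the target in every direction

**Proposition 3** (Support bound). *There is $C_1=C_1(d,\varepsilon)$ with the following property. Suppose $\eta^\star\in\mathcal E$, $\sqrt{C_1\log m}\le R\le m$, and the integer $1\le k\le2L$ satisfies*
$$\frac{\pi k}{2R}\le(1-2\varepsilon)\Gamma(k)+\log(1/s). \tag{23}$$
*Then, for all $u\in\mathbb R^m$,*
$$u^\top\mu\le\Big(1-\frac2m\Big)M_R(u)+\Delta_k\|u\|_1,\qquad \Delta_k:=m^Cs\,e^{-(1-2\varepsilon)\Gamma(k)}. \tag{24}$$

*Proof.* By oddness,
$$u^\top\mu=\frac{\mathbb E_{P_0}[f_u\sinh f_{\eta^\star}]}{\mathbb E_{P_0}\cosh f_{\eta^\star}},$$
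and the denominator is at least one. We split the numerator into three regions.

**Step 1 (inner and outer regions).** On $B_R$ we have $|\sinh f_{\eta^\star}|\le\tanh(H)\cosh f_{\eta^\star}$. This region therefore contributes at most
$$\tanh(H)M_R(u)\le(1-e^{-2H})M_R(u)\le(1-3/m)M_R(u).$$
The region $\|x\|>m$ contributes at most $s\sqrt m\,e^{\sqrt m}P_0(\|X\|>m)\|u\|_1\le se^{-m}\|u\|_1$. This is absorbed by the last term of (24), since $\Gamma(2L)\le m$.

**Step 2 (the middle region).** On $\Omega_m$ we have $|\sinh f_{\eta^\star}|\le sHe^H\le sm$. For $R<r\le m$, Parseval's identity and Lemma 1(a,b) give
$$\Big|\int f_u(r\omega)\sinh f_{\eta^\star}(r\omega)\,d\sigma(\omega)\Big|\le m^Cs\sum_{l\text{ odd}}h_l\|U_l\|_\sigma\,e^{-(1-2\varepsilon)\pi l/r}.$$
The radial density of $P_0$ is $Cr^{d-1}e^{-r^2/2}$. By (14),
$$(1-2\varepsilon)\frac{\pi l}r+\frac{r^2}2\ge(1-2\varepsilon)\Gamma(l)+\varepsilon R^2\qquad(r\ge R).$$
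So the middle region contributes at most
$$m^Cs\,e^{-\varepsilon R^2}\sum_{l\text{ odd}}h_l\|U_l\|_\sigma\,e^{-(1-2\varepsilon)\Gamma(l)}. \tag{25}$$

**Step 3 (split the degrees at $k$).** For $l\le k$, (17) gives $\|U_l\|_\sigma\le m^Ce^{\pi l/(2R)}M_R(u)$. The function $\Gamma$ is concave, and (23) also holds with $0$ in place of $k$. It therefore holds for every $l\le k$. These terms of (25) sum to at most $m^Ce^{-\varepsilon R^2}M_R(u)$, which is at most $M_R(u)/m$ if $C_1$ is large enough.

For $l>k$, use $\|U_l\|_\sigma\le h_l\|u\|_1$. Since $\sum_{l>k}h_l^2e^{-(1-2\varepsilon)\Gamma(l)}\le m^Ce^{-(1-2\varepsilon)\Gamma(k)}$, these terms are absorbed by $\Delta_k\|u\|_1$. ☐

### C.4 Passing from the ball to the sample

The next lemma combines a fine net with a Markov-type derivative bound. This is a familiar route to positive quadrature from scattered points (Mhaskar et al., 2001).

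**Lemma 4** (Sampled maxima). *There is $C_2=C_2(d)$ with the following property. Let $2\le R\le m$ and $n\ge m^{C_2}e^{R^2/2}$. With probability at least $1-1/m$, some sample lies in $B_R$, and*
$$\max_{i\le n}f_u(X_i)\ge\Big(1-\frac1m\Big)M_R(u)\quad\text{for all }u\text{ with }M_R(u)\ge e^{-m^2}\|u\|_1. \tag{26}$$

*Proof.* Put $\zeta=m^{-11}$ and partition $\mathbb R^d$ into congruent cubes of diameter $\zeta$. At most $m^C$ cubes lie in $B_R$, and each has probability at least $m^{-C}e^{-R^2/2}$. For large $C_2$, all of them contain a sample with probability at least $1-1/m$. Every ball of radius $\zeta$ inside $B_R$ then contains a sample.

Fix $u$ as in (26), write $M=M_R(u)$, and let $x_0$ maximize $f_u$ on $B_R$. The points $(1-\zeta)x_0+\zeta w$ with $w\in B_1$ form such a ball, so one of them is a sample. Parametrize the corresponding segment $[x_0,w]$ affinely by $[-1,1]$, and let $\phi$ be the restriction of $f_u$ to it.

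We have $|\phi|\le M$ on $[-1,1]$. The segment has half-length at most $m$, so $|\phi(\cos\theta)|\le C\|u\|_1$ for $|\operatorname{Im}\theta|\le1/(2m)$. The Chebyshev coefficients of $\phi$ therefore satisfy
$$|c_l|\le CM\min\{1,e^{m^2-l/(2m)}\}.$$
Hence $|\phi'|\le\sum_ll^2|c_l|\le Cm^9M$ on $[-1,1]$. At the sample, $f_u\ge M-2\zeta Cm^9M\ge(1-1/m)M$. ☐

### C.5 Proof of Theorem 1

Put $\Lambda:=\Gamma(L)+\log(1/s)$. Then $R_*=\pi L/(2\Lambda)$ and $\Lambda\ge L^{2/3}$.

**Step 1 (the depth is small).** Let $R=(1-6\varepsilon)R_*$. We will show that $\alpha(\mu)\le m^Ce^{-R^2/2}$, which is trivial if $R<r_0$. Otherwise, Proposition 2 with $m'=m$ gives a unit vector $u$ with
$$u^\top\mu\ge m^{-C}e^{-(1+\varepsilon)\Lambda}>m^Ce^{-(1+3\varepsilon)\Lambda}\ge M_R(u).$$
Thus $\{f_u\ge u^\top\mu\}$ is disjoint from $B_R$, and $\alpha(\mu)\le P_0(\|X\|>R)\le m^Ce^{-R^2/2}$.

**Step 2 (enough samples give feasibility).** Work on the events of Lemmas 2 and 3. Set
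$$k=k_+(m),\qquad R=\max\big\{(1+6\varepsilon)R_*,\ \sqrt{C_1\log m}\big\}.$$
Since $k=(1+o(1))L$, we have $\pi k/(2R)\le(1-3\varepsilon)\Lambda$, and (23) holds. Lemma 3 and (17) give, for every $u$,
$$\|u\|_1\le m^Ce^{L^{3/5}+\pi k/(2R)}M_R(u). \tag{27}$$
The factor in (27) is at most $e^{m^2}$, so (26) applies to every $u$. Moreover,
$$\Delta_k\|u\|_1\le m^C\exp\big(L^{3/5}-(\varepsilon-o(1))\Lambda\big)M_R(u)\le M_R(u)/m.$$
Let $n\ge m^{C_2}e^{R^2/2}$. By Proposition 3 and Lemma 4, with probability at least $1-1/m$,
$$u^\top\mu\le(1-1/m)M_R(u)\le\max_iu^\top T(X_i)\qquad\text{for all }u.$$
By the separation theorem, $\mu\in K_n$.

Finally, $e^{R^2/2}\le m^{C}e^{(1+6\varepsilon)^2R_*^2/2}$. Renaming $\varepsilon$ in both steps proves (8). ☐

### C.6 Proof of Corollary 1

By (5) and (8), both $\log N(\mu)$ and $\log(1/\alpha(\mu))$ lie between $(1-\varepsilon)R_*^2/2-C\log m$ and $(1+\varepsilon)R_*^2/2+C\log m$ with high probability.

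In case (i), $R_*=(1+o(1))(\pi L)^{1/3}/3$ and $\log m=o(R_*^2)$, which gives (9). For (ii), a polynomial bound on $N(\mu)$ is equivalent to $R_*^2=O(\log m)$. By (7), this is equivalent to $\log(1/s)=\Omega(L/\sqrt{\log m})$. ☐

## D Proofs for Section 4 (Residual floor)

*Proof of Theorem 2.* Write $\delta:=\operatorname{dist}(\mu,K_n)$. Under (11), every fixed power of $m$, and hence also $s$, is $n^{o(1)}$. The second condition in (11) reads $27\log n\le(1-\gamma)\Gamma(L)$. Take $\varepsilon$ small in terms of $\gamma$. The constants in $O(\varepsilon)$ below are absolute.

**Step 1 (lower bound on the distance).** Let $R=(1+\varepsilon)\sqrt{2\log n}$. With high probability all samples lie in $B_R$. Choose $m'$ so that $L'=L(m')$ satisfies
$$(\pi L')^{1/3}=(1+o(1))\cdot3(1+6\varepsilon)R.$$
Then $\Gamma(L')=(27+O(\varepsilon))\log n$, so $m'\le m$. Also
$$(1-3\varepsilon)\frac{\pi L'}{2R}=(1-3\varepsilon)(1+6\varepsilon+o(1))\Gamma(L')\ge(1+2\varepsilon)\Gamma(L').$$
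For the unit vector of Proposition 2, the right side of (21) is thus negligible compared with that of (20). With high probability,
$$\delta\ge u^\top\mu-M_R(u)\ge n^{-27-O(\varepsilon)}.$$

**Step 2 (upper bound on the distance).** Now take
$$R=(1-\varepsilon)\sqrt{2\log n},\qquad k=\big\lfloor(3(1-2\varepsilon)R)^3/\pi\big\rfloor.$$
Then $k\le L$, condition (23) holds, and $\Delta_k\le n^{-27+O(\varepsilon)}$. With high probability, both (24) and the conclusions of Lemma 4 hold.

Let $\|u\|=1$. If $M_R(u)\ge e^{-m^2}\|u\|_1$, then
$$u^\top\mu-\max_if_u(X_i)\le\sqrt m\,\Delta_k-M_R(u)/m. \tag{28}$$
Otherwise, use $\max_if_u(X_i)\ge-M_R(u)$ to bound the left side of (28) by $\sqrt m(\Delta_k+2e^{-m^2})$. Taking the supremum over unit vectors gives $\delta\le n^{-27+O(\varepsilon)}$. Since $\varepsilon$ can be taken arbitrarily small, $\delta=n^{-27+o(1)}$ in probability.

**Step 3 (the ridge residual).** Since $\hat t_\lambda\in K_n$, the residual is at least $\delta$. By Proposition 1 of Saravanan and Salla (2026), the ridge weights minimize
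$$\sum_iw_i\log(nw_i)+\frac1{2\lambda}\Big\|\sum_iw_iT(X_i)-\mu\Big\|^2$$
over the probability simplex. The first term lies in $[0,\log n]$. Comparing with weights that attain $\delta$ gives
$$\delta^2\le\lambda^2\|\hat\eta_\lambda\|^2\le\delta^2+2\lambda\log n.$$
This proves (12). It also shows that $\hat t_\lambda$ converges, as $\lambda\downarrow0$, to the Euclidean projection $\bar t$ of $\mu$ onto $K_n$.

**Step 4 (the population error).** By Step 1, $\delta>0$ with high probability. Put $u=(\mu-\bar t)/\delta$. The residual identity shows that $\|\hat\eta_\lambda\|\to\infty$ and $\hat\eta_\lambda/\|\hat\eta_\lambda\|\to u$ as $\lambda\downarrow0$.

The function $A$ is $\sqrt m$-Lipschitz, and $A(ru)/r\to\sup f_u$ as $r\to\infty$. Hence $A(\hat\eta_\lambda)/\|\hat\eta_\lambda\|\to\sup f_u$. Convexity and $A(0)=0$ give $\eta^\top\nabla A(\eta)\ge A(\eta)$. Since $\nabla A$ is bounded, (19) now yields
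$$\liminf_{\lambda\downarrow0}u^\top\nabla A(\hat\eta_\lambda)\ge\sup f_u\ge m^{-1/2}. \tag{29}$$

It remains to bound $u^\top\mu$. Keep $R$ and $k$ from Step 2. For this $u$, the left side of (28) equals $\delta>0$. Therefore either $M_R(u)\le m^{3/2}\Delta_k$ or $M_R(u)\le\sqrt m\,e^{-m^2}$. In both cases, (24) gives
$$u^\top\mu\le n^{-27+O(\varepsilon)}\le\frac1{2\sqrt m}.$$
Subtracting this from (29), and recalling that $\nabla A(\eta)=\mathbb E_{Q_\eta}[T(X)]$, proves (13). ☐
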